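# NONPARAMETRIC INSTRUMENTAL VARIABLES WITH OPTIMIZING AGENTS: IDENTIFICATION FROM NONLINEAR PRICES

Claude

*Autonomous unpublished manuscript*

This paper derives the completeness condition of nonparametric instrumental variables from optimizing behavior. The regressor is a bundle of $d$ goods, chosen from a cube by agents whose preferences are smooth, concave, quasilinear, and otherwise arbitrary. The instrument is an observed tariff that is independent of preferences. For quadratic tariffs with bounded curvature and unit prices of full support, bounded completeness holds in every population if and only if the curvature takes infinitely many values, which may be arbitrarily close together. If the tariff is also independent of potential outcomes, then separability can be dropped. With finitely many tariff shapes and full price support, a rank condition on the tariffs alone is necessary and sufficient for identifying, in every population, the distribution of the potential outcome at almost every bundle. The smallest number of shapes that satisfies it is $d+1$. For tariff parameters that vary only in an open set, we obtain sharp bounds and, with general quadratic tariffs, marginal treatment effects. When marginal utilities are bounded and a known instrument density covers their range, the minimax $L^2$ rate over a Sobolev ball of order $s>d/2$ is $(\log n)^{-s}$ under mean independence. Under independence it is $n^{-s/(2s+d)}$, the rate of a randomized experiment.

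KEYWORDS: Instrumental variables, completeness, nonlinear prices, unobserved heterogeneity, partial identification.

## 1. INTRODUCTION

A REGRESSOR IS OFTEN ENDOGENOUS because somebody chose it. Firms select inputs and households select quantities using information that the econometrician lacks. The nonparametric instrumental variables (IV) model addresses this problem through the restriction

$$Y=\theta_0(X)+\varepsilon,\qquad E[\varepsilon|Z]=0. \tag{1}$$

It identifies $\theta_0$ under completeness, that is, when $E[h(X)|Z]=0$ implies $h(X)=0$ (Newey and Powell (2003)).

Santos (2012) showed how fragile this condition is. It can fail when the correlation between $X$ and $Z$ is nearly one, and every continuous density on a compact set is a uniform limit of densities for which it fails. He therefore developed inference for the identified set, at the cost of a known bound on a Sobolev norm of $\theta_0$. Canay, Santos, and Shaikh (2013) then showed that no test that controls size can provide evidence in favor of completeness. These results place no economic structure on the distribution of $(X,Z)$. They leave open whether the behavior that makes $X$ endogenous can also guarantee identification.

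In this paper, we show that it can. Suppose each agent chooses

$$X=\arg\max_{x\in[0,1]^d}\Big\{U(x)-P'x-\frac K2\|x\|^2\Big\}, \tag{2}$$

where $U$ is an unobserved smooth concave function and $Z=(P,K)$ is independent of $U$. Thus $P$ shifts the level of marginal prices and $K$ shifts their slope, as does a quantity surcharge or the progressivity of a tax. The distribution of $U$ is unrestricted. Heterogeneity may be infinite dimensional, and the demand curves of different agents may cross.

We obtain three groups of results. The first concerns model (1). If $P$ has a positive density on $\mathbf R^d$ given $K$, and $K$ is bounded, then bounded completeness holds for *every* distribution of $U$ if and only if $K$ takes infinitely many values. Linear prices cannot guarantee identification however much they vary, while one more continuous instrument guarantees it however little it varies. When marginal utilities are bounded, a bounded range of prices suffices. Every moment $\int\theta_0(x)x^\alpha dx$ then equals $E[q_\alpha(Z)Y]$ for an explicit function $q_\alpha$ that does not depend on the distribution of $U$.

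The second group allows arbitrary potential outcomes $Y(x)$ and assumes that $Z$ is independent of $(U,Y(\cdot))$. For finitely many smooth tariff shapes and prices of full support, we give a necessary and sufficient condition for the distribution of $Y(x)$ to be identified, at almost every $x$, in every population. The condition involves only the Hessians of the tariffs. In (2), it says that $K$ takes at least $d+1$ values. If instead $(P,K)$ varies in an arbitrary open set, then the data identify the distribution of $Y(x)$ among all agents who would choose $x$ at some tariff in that set.

The third group concerns estimation, for bounded marginal utilities and a known instrument density that covers their range. Uniformly over populations, the best rate in model (1) is logarithmic. Under independence, the average structural function can be estimated at the rate that would be available if $X$ were randomized. In both cases there are finite sample confidence intervals of length $O(n^{-1/2})$, for suitable weighted averages, that use no norm bound.

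All of these results come from one calculation. As $P$ sweeps through $\mathbf R^d$, the volume of prices at which an agent chooses a bundle in $dx$ is $\det(KI-\nabla^2U(x))\,dx$. Pooled data therefore overweight agents who are insensitive to price, by an unobserved factor. This factor, however, is a polynomial in $K$ whose leading coefficient is the same for all agents. Differencing $d$ times in $K$ gives every agent equal weight.

Sufficient conditions for completeness are available for exponential families (Newey and Powell (2003)), for models with an additive independent disturbance (D'Haultfoeuille (2011)), and for conditional densities close to a complete family (Hu and Shiu (2018)). Andrews (2017) showed that completeness is generic in a suitable sense. Chetverikov and Wilhelm (2017) obtained stability from monotonicity of both $\theta_0$ and the first stage, and Freyberger (2017) showed how to test whether the identified set is small. We are not aware of an earlier condition under which a finite-dimensional family of smooth tariffs is complete for every distribution of concave preferences.

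For nonseparable models with a continuous regressor, Imbens and Newey (2009), Torgovitsky (2015), and D'Haultfoeuille and Février (2015) require a first stage that is monotone in a scalar unobservable. Kasy (2014) proposed to dispense with this restriction using monotonicity in the instrument, but that identification result does not hold as stated; see Hoderlein, Holzmann, Kasy, and Meister (2017) and Hoderlein, Holzmann, and Meister (2017). Theorem 3.1 shows which additional variation delivers the conclusion in a choice model.

Our arguments have several antecedents. For discrete treatments, Heckman, Urzua, and Vytlacil (2006) and Lee and Salanié (2018) use instruments that move different choice thresholds separately, and our case $d=1$ is a continuous counterpart of ordered choice. Signed weights appear in Abadie (2003), and their role in identification is characterized by Navjeevan, Pinto, and Santos (2023) and Goff (2024). Blomquist, Newey, Kumar, and Liang (2021) relate scalar choices under nonlinear and linear budgets with general heterogeneity. The polynomial expansion above is the Steiner formula for convex functions (Colesanti and Hug (2000)). For $d=1$, Theorem 2.1 parallels the fact that infinitely many X-ray directions determine a compactly supported function while finitely many do not (Natterer (1986)).

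Section 2 studies completeness, and Section 3 allows for unrestricted heterogeneity in outcomes. Section 4 treats estimation and inference, and Section 5 concludes. The theorems are proved in the Appendix.

## 2. COMPLETENESS

### 2.1. *The Choice Model*

Let $\mathcal X=[0,1]^d$ and let $\mathcal X^\circ$ be its interior. A tariff charges $p'x+S(x)$ for the bundle $x$. We call $p\in\mathbf R^d$ the price and $S$ the shape. Every shape belongs to $C^2(\mathcal X)$ and has a positive definite Hessian on $\mathcal X$.

ASSUMPTION 2.1: (i) *$U$ is a random concave element of $C^2(\mathcal X)$.* (ii) *The tariff $Z=(P,S)$ is observed and is independent of $U$.* (iii) *$X$ maximizes $U(x)-P'x-S(x)$ over $\mathcal X$.*

We call the distribution of $U$ the *population*, and write $H(x)\equiv-\nabla^2U(x)$. The maximizer is unique and is denoted by $X(p)$ when $U$ and $S$ are fixed. Corner solutions are allowed.

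Only $U-S$ matters for choices, so a common function may be moved between $U$ and $S$. Quantity discounts are therefore covered when the curvature of every agent's utility exceeds them by a common margin. Likewise, an instrument with a single shape is a linear price.

LEMMA 2.1: *For every concave $U\in C^2(\mathcal X)$, shape $S$, and measurable $\phi\ge0$,*

$$\int_{\mathbf R^d}\phi\big(X(p),\,p+\nabla S(X(p))\big)1\{X(p)\in\mathcal X^\circ\}\,dp=\int_{\mathcal X}\phi(x,\nabla U(x))\det\big(\nabla^2S(x)+H(x)\big)\,dx. \tag{3}$$

The second argument of $\phi$ on the left is the marginal price at the chosen bundle. We denote its observed value by $V\equiv P+\nabla S(X)$.

### 2.2. *A Necessary and Sufficient Condition*

Suppose $S=Kg$ for a known shape $g$ and a random scalar $K>0$. We then write $Z=(P,K)$.

THEOREM 2.1: *Let Assumption 2.1 hold with $S=Kg$ and $K$ bounded. Let $P$ have a strictly positive Lebesgue density on $\mathbf R^d$ conditional on $K$.*

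(i) *If the distribution of $K$ is not concentrated on a finite set, then in every population any bounded measurable $h$ with $E[h(X)|Z]=0$ satisfies $h(X)=0$ almost surely and $h=0$ almost everywhere on $\mathcal X$.*

(ii) *If $K$ takes finitely many values and $g(x)=\|x\|^2/2$, then there is a population in which $\{h\in C^\infty(\mathcal X):E[h(X)|Z]=0\}$ is infinite dimensional.*

Since $X$ has support $\mathcal X$, bounded completeness fails in case (ii). The identified set of Santos (2012) is then not a singleton whenever $\theta_0$ is interior to the Sobolev ball. In case (i), the identified set is $\{\theta_0\}$ for every valid norm bound, including an infinite one. No perturbation of the population can destroy identification.

The proof of part (i) shows that $E[h(X)|P=p,K=\kappa]$, once integrated against a Gaussian function of $p$, extends to an entire function of $\kappa$. This requires no smoothness or moment condition on the distribution of $U$. The observed values of $K$ thus determine what would happen under arbitrarily curved tariffs, and such tariffs dictate the choice.

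REMARK 2.1: Some condition on the range of prices is needed. Let $d=1$, $g(x)=x^2/2$, and $U(x)=Ax$, with $A$ uniform on $[-M,M]$. If $|P|+K\le M$, then formula (13) in the Appendix shows that $E[h(X)|Z]$ depends on a smooth $h$ only through $h(0)$, $\int h'(x)dx$, and $\int xh'(x)dx$. Completeness then fails for every distribution of $K$.

### 2.3. *Bounded Prices and an Inversion Formula*

When marginal utilities are bounded, prices need only cover their range.

ASSUMPTION 2.2: (i) *$S(x)=K\|x\|^2/2$.* (ii) *For some $M>0$, $|\partial_kU(x)|\le M$ for all $k$ and $x$, almost surely.* (iii) *For some $0<\underline\kappa<\bar\kappa$ and $L\equiv M+\bar\kappa$, the support of $Z$ is $[-L-1,L+1]^d\times[\underline\kappa,\bar\kappa]$, on which $Z$ has a density $f_Z$ that is bounded above and away from zero.*

Let $\ell_N$ be the Legendre polynomial of degree $N$ on $[\underline\kappa,\bar\kappa]$, scaled so that $\int\ell_N(\kappa)\kappa^Nd\kappa=1$. Integration against $\ell_N$ extracts the coefficient of $\kappa^N$ from a polynomial of degree at most $N$. For integers $j\ge0$, define

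$$w_j(t,\kappa)\equiv\begin{cases}t^j,&|t|\le L,\\[2pt] -\int_0^Lu^j\,du,&L<t\le L+1,\\[2pt] -\int_{-L}^{-\kappa}u^j\,du,&-L-1\le t<-L,\end{cases} \tag{4}$$

and set $w_j=0$ elsewhere. For a multi-index $\alpha$, let

$$q_\alpha(p,\kappa)\equiv\frac{(-1)^{|\alpha|}\ell_{|\alpha|+d}(\kappa)}{f_Z(p,\kappa)}\prod_{k=1}^dw_{\alpha_k}(p_k,\kappa). \tag{5}$$

THEOREM 2.2: *Let Assumptions 2.1 and 2.2 hold. Then $|q_\alpha(Z)|\le C^{|\alpha|+1}$ for a constant $C$ that depends on neither $\alpha$ nor the population. Every measurable $h$ with $E|h(X)|<\infty$ satisfies*

$$E[q_\alpha(Z)h(X)]=\int_{\mathcal X}h(x)x^\alpha\,dx. \tag{6}$$

*Moreover, for such $h$, $E[h(X)|Z]=0$ implies $h(X)=0$ almost surely.*

In model (1), equation (6) gives $\int\theta_0(x)x^\alpha dx=E[q_\alpha(Z)Y]$. Representations of this kind underlie root-$n$ estimation of linear functionals (Santos (2011), Severini and Tripathi (2012)). Ordinarily the function of $Z$ must be assumed to exist and then estimated from an ill-posed equation. Here it is known once $f_Z$ is.

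## 3. UNRESTRICTED HETEROGENEITY IN OUTCOMES

Model (1) assigns the same causal effect to all agents. This restriction can be removed if the tariff is fully independent of the unobservables.

ASSUMPTION 3.1: *$Y=Y(X)$ for a jointly measurable real process $\{Y(x):x\in\mathcal X\}$, and $Z$ is independent of $(U,Y(\cdot))$.*

A population is now a distribution of $(U,Y(\cdot))$, with arbitrary dependence between the two components. We write $\theta_0(x)\equiv E[Y(x)]$ when this mean exists. A feature indexed by $x$ is *identified* if any two populations that generate the same distribution of $(Y,X,Z)$ agree on it for almost every $x$.

EXAMPLE 3.1: Let $d=1$ and $S(x)=Kx^2/2$, where $K\in\{\kappa_1,\kappa_2\}$ and prices have a positive density on $\mathbf R$ given $K$. Suppose the following densities and moments exist. By Lemma 2.1,

$$T_j(x)\equiv\int E[Y|X=x,P=p,K=\kappa_j]\,f_{X|Z}(x|p,\kappa_j)\,dp=E[Y(x)H(x)]+\kappa_j\theta_0(x).$$

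The first term on the right contains all of the selection and is the same under both shapes. Hence $\theta_0(x)=(T_2(x)-T_1(x))/(\kappa_2-\kappa_1)$.

### 3.1. *Rank and Order Conditions*

Suppose $S=S_J$, where $J$ takes values in $\{1,\dots,m\}$. We say that the *rank condition* holds at $x$ if there is a $c(x)\in\mathbf R^m$ such that

$$\sum_{j=1}^mc_j(x)\det\big(\nabla^2S_j(x)+H\big)=1\quad\text{for all symmetric }d\times d\text{ matrices }H. \tag{7}$$

Matching coefficients in $H$ turns (7) into a finite linear system that depends only on the tariffs.

THEOREM 3.1: *Let Assumptions 2.1 and 3.1 hold, and let $(P,J)$ have a density $f(p,j)>0$ on $\mathbf R^d\times\{1,\dots,m\}$.*

(i) *If the rank condition holds almost everywhere, then the joint distribution of $(Y(x),\nabla U(x))$ is identified.*

(ii) *If it fails on a set of positive measure, then $\theta_0$ is not identified, even when utilities are quadratic and outcomes lie in $[0,1]$.*

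(iii) *The rank condition can hold at a point only if $m\ge d+1$. It holds everywhere if $S_j=\kappa_jg$ and the $\kappa_j$ include $d+1$ distinct values.*

In particular, part (i) identifies the average and quantile structural functions of a vector of continuous treatments, without rank invariance in either equation. For quadratic shapes, the potential outcomes constructed to prove part (ii) are infinitely differentiable in $x$.

REMARK 3.1: Income effects can be accommodated if the tariff has a fixed fee $a$, and $(a,P)$ has a positive density on $\mathbf R^{d+1}$ under each shape. Let $b(x,u)$ be the payment for $x$ that leaves the agent with utility $u$. Assume that $b$ is $C^2$ and concave in $x$, that $\partial_ub<0$, and that $b(x,\cdot)$ maps $\mathbf R$ onto $\mathbf R$. Tariffs that induce an interior choice correspond one to one to pairs $(x,u)$, through

$$p=\nabla_xb-\nabla S,\qquad a=b-p'x-S.$$

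Since $da=\partial_ub\,du-x'dp$, the Jacobian has absolute value $|\partial_ub|\det(\nabla^2S-\nabla_x^2b)$. In terms of the observed payment $t=b(x,u)$, we obtain $da\,dp=\det(\nabla^2S-\nabla_x^2b)\,dx\,dt$. This is (3) with one more observed coordinate. The proof of Theorem 3.1(i), with $t$ included among the arguments of $\phi$, then identifies the distribution of $Y(x)$.

### 3.2. *Limited Price Variation*

Now let the parameters of the tariff range over a set $\mathcal Z$, which may be small. Let $\mathcal V(x)$ be the set of marginal prices $p+\nabla S(x)$ generated by tariffs in $\mathcal Z$. An agent chooses $x\in\mathcal X^\circ$ under some such tariff exactly when $\nabla U(x)\in\mathcal V(x)$. Define

$$\pi(x)\equiv\Pr(\nabla U(x)\in\mathcal V(x)),\qquad\underline\theta(x)\equiv E\big[Y(x)1\{\nabla U(x)\in\mathcal V(x)\}\big].$$

THEOREM 3.2: *Let Assumptions 2.1 and 3.1 hold with $S=Kg$. Let $(P,K)$ have a density that is positive on an open set $\mathcal Z\subseteq\mathbf R^d\times(0,\infty)$ and zero elsewhere. Then the restriction of the distribution of $(Y(x),\nabla U(x))$ to $\mathbf R\times\mathcal V(x)$ is identified. If outcomes are known only to lie in $[0,1]$, then, up to null sets, the identified set for $\theta_0$ consists of all measurable $\theta$ with*

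$$\underline\theta(x)\le\theta(x)\le\underline\theta(x)+1-\pi(x). \tag{8}$$

The bounds have the form of those in Manski (1990). Their width is the share of agents who would never choose $x$, although the probability of observing any given interior $x$ is zero.

Marginal effects can be point identified from local variation. For this purpose we let all coefficients of a quadratic tariff vary. When $d=1$, this is again the tariff in (2).

THEOREM 3.3: *Let Assumptions 2.1 and 3.1 hold with $S(x)=x'\Gamma x/2$. Let $(P,\Gamma)$ have a density that is positive on an open set $\mathcal Z$ of pairs of vectors and symmetric positive definite matrices, and zero elsewhere. Suppose $Y(\cdot)\in C^1(\mathcal X)$ and $E[\sup_x\{|Y(x)|+\|\nabla Y(x)\|\}]<\infty$. Then*

$$E[\nabla Y(x)\mid\nabla U(x)=v] \tag{9}$$

*is identified for almost every $x$ and, under the distribution of $\nabla U(x)$, almost every $v\in\mathcal V(x)$.*

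Expression (9) is the counterpart for a vector of continuous treatments of the marginal treatment effect of Heckman and Vytlacil (2005). If $Y(x)=\theta_0(x)+\varepsilon$, then it equals $\nabla\theta_0(x)$. The gradient is thus identified almost everywhere on $\{x:\pi(x)>0\}$, however small $\mathcal Z$ is.

## 4. ESTIMATION AND INFERENCE

We return to Assumption 2.2 and suppose that $f_Z$ is known, as it is in a pricing experiment. The sample $\{Y_i,X_i,Z_i\}_{i=1}^n$ is independent and identically distributed. Define the bounded weight

$$W\equiv\frac{\ell_d(K)1\{X\in\mathcal X^\circ\}}{f_Z(Z)}.$$

Interior choices occur only at prices in $[-L,L]^d$, and $\det(\kappa I+H)$ is monic of degree $d$ in $\kappa$. Lemma 2.1 therefore gives, for bounded measurable $\phi$,

$$E[W\phi(X)\mid U]=\int_{\mathcal X}\phi(x)\,dx. \tag{10}$$

Under the signed weight $W$, every agent's choice is uniformly distributed. If Assumption 3.1 holds and $E|Y|<\infty$, then the same calculation conditional on $(U,Y(\cdot))$ yields

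$$E[W\phi(X)Y]=\int_{\mathcal X}\phi(x)\theta_0(x)\,dx. \tag{11}$$

The required integrability of $Y(\cdot)$ follows from (3), since the determinant is at least $\underline\kappa^d$.

Fix $\sigma>0$. We compare two models, both of which impose Assumptions 2.1 and 2.2 and $E[Y^2]\le\sigma^2$. Model $\mathcal M_1$ adds restriction (1). Model $\mathcal M_2$ adds Assumption 3.1 and sets $\theta_0=E[Y(\cdot)]$.

COROLLARY 4.1: *In $\mathcal M_1$, let $\phi(x)=\sum_\alpha a_\alpha x^\alpha$ be a polynomial and set $\omega_i=\sum_\alpha a_\alpha q_\alpha(Z_i)$. In $\mathcal M_2$, let $\phi$ be bounded and measurable and set $\omega_i=W_i\phi(X_i)$. In either case let $\bar\omega$ be the known bound on $|\omega_i|$. For every $n$, $\tau\in(0,1)$, and element of the model, the interval*

$$\frac1n\sum_{i=1}^n\omega_iY_i\ \pm\ \frac{\sigma\bar\omega}{\sqrt{n\tau}}$$

*contains $\int\phi(x)\theta_0(x)dx$ with probability at least $1-\tau$.*

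The corollary follows from (6), (11), and Chebyshev's inequality. It uses no smoothness of $\theta_0$. By contrast, when the dependence between $X$ and $Z$ may be arbitrarily weak, uniformly valid confidence sets must sometimes be as wide as the range of the parameter (Smucler, Robins, and Rotnitzky (2025)).

To estimate the whole function, fix an integer $s>d/2$ and $B>0$. Let $\Theta\equiv\{\theta\in C(\mathcal X):\|\theta\|_s\le B\}$, where $\|\cdot\|_s$ is the $L^2$ Sobolev norm of order $s$.

THEOREM 4.1: *Let $f_Z$ be known. As $n\to\infty$,*

$$\inf_{\hat\theta}\sup_{\mathcal M_1:\ \theta_0\in\Theta}E\|\hat\theta-\theta_0\|_{L^2}^2\asymp(\log n)^{-2s},\qquad\inf_{\hat\theta}\sup_{\mathcal M_2:\ \theta_0\in\Theta}E\|\hat\theta-\theta_0\|_{L^2}^2\asymp n^{-2s/(2s+d)}.$$

*Both rates are attained by series estimators whose coefficients are sample means.*

Rates in nonparametric IV are usually stated under an assumed degree of ill-posedness, as in Chen and Reiss (2011). Here the worst case is derived from the choice model. The theorem also shows that full independence is worth much more than separability in this setting. The constants in our upper bounds grow as $\bar\kappa-\underline\kappa$ shrinks, so a very small variation in curvature, while enough for identification, may call for a large sample.

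## 5. CONCLUSION

When agents maximize smooth concave payoffs against an independently assigned tariff, nonparametric identification can be verified from the variation in tariffs. Given a wide enough range of prices, variation in curvature provides the guarantee that variation in prices alone does not. The arguments rely on concavity, exact optimization, and an observed tariff. Optimization frictions, efficient weighting, and estimation with an unknown instrument density remain to be studied.

## APPENDIX

### A. *Notation and Definitions*

The letters $C$ and $c$, without arguments or subscripts, denote positive constants that may change from line to line. The norm $\|\cdot\|_{L^2}$ refers to Lebesgue measure on $\mathcal X$.

Each partition $(I,I_0,I_1)$ of $\{1,\dots,d\}$ defines a *face*

$$F=\{x:\ 0<x_k<1\text{ for }k\in I,\ \ x_k=0\text{ for }k\in I_0,\ \ x_k=1\text{ for }k\in I_1\}.$$

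The faces partition $\mathcal X$. Integrals and null sets on $F$ refer to Lebesgue measure in $x_I$, or to unit mass if $F$ is a vertex. The determinant of an empty matrix is one.

### B. *Proofs*

LEMMA A.1: *Fix a concave $U\in C^2(\mathcal X)$, a shape $S$, and a face $F$. Let $\nu\equiv\nabla U-\nabla S$ and*

$$D(x)\equiv\prod_{k\in I_0}[\nu_k(x),\infty)\times\prod_{k\in I_1}(-\infty,\nu_k(x)].$$

*For every measurable $\phi\ge0$,*

$$\int\phi(X(p),p)1\{X(p)\in F\}\,dp=\int_F\det\big[(\nabla^2S+H)_{II}(x)\big]\int_{D(x)}\phi\big(x,(\nu_I(x),p_{I^c})\big)\,dp_{I^c}\,dx_I. \tag{12}$$

*In particular, the prices at which $X(p)$ lies in a given null subset of $F$ form a null set.*

PROOF: The objective is strictly concave. By the Kuhn–Tucker conditions, $X(p)=x\in F$ if and only if $p_I=\nu_I(x)$ and $p_{I^c}\in D(x)$. Write $p_k=\nu_k(x)+t_k$ for $k\in I_0$ and $p_k=\nu_k(x)-t_k$ for $k\in I_1$, with $t_k\ge0$. The map $(x_I,t)\mapsto p$ is $C^1$. It is injective because $p$ determines $x$, and hence $t$. Its Jacobian is block triangular, with absolute determinant $\det[(\nabla^2S+H)_{II}]>0$. A change of variables gives (12). *Q.E.D.*

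PROOF OF LEMMA 2.1: Apply (12) with $F=\mathcal X^\circ$, on which $p+\nabla S(x)=\nabla U(x)$. *Q.E.D.*

PROOF OF THEOREM 2.1: Write $X(p,\kappa)$ for the choice under the shape $\kappa g$, and let $r(p,\kappa)\equiv E[h(X(p,\kappa))]$. By independence, $E[h(X)|Z]=r(Z)$.

*Part* (i). The set $\mathcal K$ of $\kappa$ for which $r(\cdot,\kappa)=0$ almost everywhere has probability one. It therefore contains an infinite bounded set. We show, by induction on dimension, that $h=0$ almost everywhere on every face $F$. Lemma A.1 then gives $h(X)=0$ almost surely.

*Step 1: Restriction to a face.* Let $X^F(p_I,\kappa)$ maximize $U(x)-p_I'x_I-\kappa g(x)$ over the closure of $F$. Fix $\kappa\in\mathcal K$. By Fubini's theorem, there is a sequence $p^n_{I^c}$, with coordinates tending to $+\infty$ on $I_0$ and to $-\infty$ on $I_1$, such that $r((p_I,p^n_{I^c}),\kappa)=0$ for almost every $p_I$ and all $n$. For each $U$, the Kuhn–Tucker conditions give $X((p_I,p^n_{I^c}),\kappa)=X^F(p_I,\kappa)$ for large $n$. By bounded convergence, $E[h(X^F(p_I,\kappa))]=0$ for almost every $p_I$. This proves the claim when $F$ is a vertex.

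Otherwise, apply Lemma A.1 to the closure of $F$. Its boundary faces contribute nothing, by the induction hypothesis. In the rest of this part, all derivatives are taken in the coordinates $I$, and $G\equiv\nabla^2g$. For $\xi\in\mathbf R^I$ and $\delta>0$, let $\chi(p)=\exp(i\xi'p-\delta p'p)$. Integrating against $\chi$, we obtain

$$\Psi_{\xi,\delta}(\kappa)\equiv E\int_Fh(x)\,\chi\big(\nabla U(x)-\kappa\nabla g(x)\big)\det\big(\kappa G(x)+H(x)\big)\,dx=0\qquad\text{for }\kappa\in\mathcal K.$$

*Step 2: Continuation in $\kappa$.* The integrand is an entire function of $\kappa$. Fix $R>0$, let $\kappa$ be complex with $|\kappa|\le R$, and set $y(x)=\nabla U(x)-R\nabla g(x)$. The argument of $\chi$ differs from the real vector $y(x)$ by at most $2R\sup\|\nabla g\|$ in norm. Hence

$$|\chi(\nabla U-\kappa\nabla g)|\le Ce^{-\delta\|y\|^2/2},$$

where $C$ does not depend on $U$, $x$, or $\kappa$. The eigenvalues of $G^{-1/2}HG^{-1/2}$ are nonnegative, so $|\det(\kappa G+H)|\le\det(RG+H)$. By Lemma A.1, for every $U$,

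$$\int_Fe^{-\delta\|y(x)\|^2/2}\det(RG+H)\,dx\le\int_{\mathbf R^I}e^{-\delta\|p\|^2/2}\,dp.$$

The integrand is thus dominated on each disc by a function that is integrable in $(U,x)$. It follows that $\Psi_{\xi,\delta}$ is entire. Its zeros have an accumulation point, so it vanishes identically, for every $\xi$ and $\delta$.

*Step 3: The limit $\kappa\to\infty$.* Let $\chi_1(p)=\exp(i\xi'p-p'p)$. For real $\kappa>0$,

$$0=\kappa^{-|I|}\Psi_{\xi/\kappa,\,\kappa^{-2}}(\kappa)=E\int_Fh\,\chi_1(\kappa^{-1}\nabla U-\nabla g)\det(G+\kappa^{-1}H)\,dx.$$

By Lemma A.1, applied to $U/\kappa$ and $g$, the inner integral is bounded by $\sup|h|\int|\chi_1|$. It converges for each $U$. Bounded convergence yields

$$\int_Fh(x)\,e^{-i\xi'\nabla g(x)-\|\nabla g(x)\|^2}\det G(x)\,dx=0\qquad\text{for all }\xi.$$

The map $\nabla g$ is a diffeomorphism of $F$ onto its image. By uniqueness of Fourier transforms, $h=0$ almost everywhere on $F$.

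*Part* (ii). We let $U$ and $h$ depend only on $x_1$. Then $X_1$ solves a one-dimensional problem, so we may take $d=1$. For $x\in[0,1)$, we have $X(p,\kappa)>x$ if and only if $U'(x)>p+\kappa x$. If $F_x$ denotes the distribution function of $U'(x)$, then for smooth $h$,

$$r(p,\kappa)=h(0)+\int_0^1h'(x)\{1-F_x(p+\kappa x)\}\,dx. \tag{13}$$

Let $\kappa_1,\dots,\kappa_m$ be the values of $K$. Set $\kappa_0=-1-\sum_{j=1}^m\kappa_j$ and $N=m+1$. Let $\Lambda$ be the logistic distribution function. For $0<a<1/(N+1)$ and $i=0,\dots,N$, define

$$\Lambda_i(v)\equiv\binom Ni^{-1}\sum_{T\subseteq\{0,\dots,m\},\ |T|=i}\Lambda\Big(v-a\sum_{j\in T}\kappa_j\Big).$$

The average of $\sum_{j\in T}\kappa_j$ over these sets is $-i/N$. Since $|\Lambda''(v+t)|\le e^{|t|}\Lambda'(v)$, Taylor's theorem gives

$$\Lambda_i(v)=\Lambda(v)+\{ai/N+O(a^2)\}\Lambda'(v)$$

uniformly in $v$. Fix $a$ so small that $\Lambda_0<\dots<\Lambda_N$.

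Set $F_x=\Lambda_i$ for $x\in[ia,ia+a/2]$ and $F_x=\Lambda_N$ for $x\ge Na$. On the remaining intervals, pass from $\Lambda_i$ to $\Lambda_{i+1}$ by convex combinations with a smooth monotone weight. Then $F_x(v)$ is smooth, is nondecreasing in $x$, and has a positive derivative in $v$. For $A$ uniform on $(0,1)$, the function $U(x)=\int_0^xF_t^{-1}(A)\,dt$ is smooth and concave, and $U'(x)$ has distribution function $F_x$.

For any smooth $\beta$ with support in $(0,a/2)$, define $h$ by $h(0)=0$ and $h'(x)=\sum_{i=0}^N(-1)^i\binom Ni\beta(x-ia)$. Then $\int h'=0$, and (13) becomes

$$r(p,\kappa)=-\int\beta(y)\sum_{T\subseteq\{0,\dots,m\}}(-1)^{|T|}\Lambda\Big(p+\kappa y+a\sum_{j\in T}(\kappa-\kappa_j)\Big)dy.$$

If $\kappa=\kappa_j$, then the terms for $T$ and $T\cup\{j\}$ cancel for each $T\not\ni j$. Hence $r(Z)=0$. The linear map $\beta\mapsto h$ is injective, which proves the claim. *Q.E.D.*

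PROOF OF THEOREM 2.2: Let $\Delta=\bar\kappa-\underline\kappa$. The standard Legendre polynomial of degree $N$ on $[0,1]$ is bounded by one, has leading coefficient $\binom{2N}N$, and has squared norm $1/(2N+1)$. Hence $|\ell_N|\le(2N+1)4^N\Delta^{-N-1}$. Also $|w_j|\le(L+1)^{j+1}$. The bound on $q_\alpha$ follows.

Let $h$ be bounded, fix $U$, and define, for $\kappa\in[\underline\kappa,\bar\kappa]$,

$$\Pi(\kappa)\equiv\int h(X(p,\kappa))\prod_{k=1}^dw_{\alpha_k}(p_k,\kappa)\,dp.$$

We compute $\Pi$ face by face from (12), noting that $\nu_k=\partial_kU-\kappa x_k$ lies in $[-L,L]$. By (4), coordinate $k$ contributes the factor

$$\begin{aligned}&(\partial_kU-\kappa x_k)^{\alpha_k}&&\text{if }k\in I,\\ &\int_{\nu_k}^\infty w_{\alpha_k}(t,\kappa)\,dt=-\int_0^{\partial_kU}u^{\alpha_k}\,du&&\text{if }k\in I_0,\\ &\int_{-\infty}^{\nu_k}w_{\alpha_k}(t,\kappa)\,dt=\int_0^{\partial_kU}(u-\kappa)^{\alpha_k}\,du&&\text{if }k\in I_1.\end{aligned}$$

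Each factor is a polynomial in $\kappa$ of degree at most $\alpha_k$. The determinant in (12) is monic of degree $|I|$. Thus $\Pi$ is a polynomial of degree at most $|\alpha|+d$, and only the interior contributes to the coefficient of $\kappa^{|\alpha|+d}$. That coefficient is $(-1)^{|\alpha|}\int h(x)x^\alpha dx$. Integrating against $\ell_{|\alpha|+d}$ proves (6) for bounded $h$.

The same argument applies to any face $F$. Restrict $p_k$ to $(L,L+1]$ for $k\in I_0$ and to $[-L-1,-L)$ for $k\in I_1$. Every agent then chooses from the closure of $F$, and solves the problem of dimension $|I|$. We obtain bounded functions $q_{F,\alpha}$ with

$$E[q_{F,\alpha}(Z)h(X)]=\int_Fh(x)x_I^\alpha\,dx_I.$$

By (12) and the lower bounds on $f_Z$ and $K$, we also have $\int_F|h|\le CE|h(X)|$. These identities, including (6), therefore extend to integrable $h(X)$ by truncation.

If $E[h(X)|Z]=0$, then all moments of $h$ vanish on each face. Since polynomials are dense in the continuous functions, $h=0$ almost everywhere on each face. Lemma A.1 gives $h(X)=0$ almost surely. *Q.E.D.*

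PROOF OF THEOREM 3.1: *Part* (i). Let $c(x)$ be the solution of (7) with minimum norm, and zero if there is no solution. It is measurable, because (7) is a finite linear system whose coefficients are continuous in $x$. Let $\phi(x,y,v)$ be bounded and measurable, and suppose it vanishes unless $x\in\mathcal X^\circ$ and $\|c(x)\|+\|v\|\le R$. Only a bounded set of prices then contributes to the following expectation, so it converges absolutely. Conditioning on $(U,Y(\cdot))$ and applying (3) and (7), we obtain

$$E\Big[\frac{c_J(X)\phi(X,Y,V)}{f(P,J)}\Big]=\int_{\mathcal X}E\big[\phi(x,Y(x),\nabla U(x))\big]\,dx. \tag{14}$$

The left side depends only on the distribution of the data. Since $R$ is arbitrary, the measure $dx\,\Pr(Y(x)\in dy,\nabla U(x)\in dv)$ is identified. Its disintegration in $x$ is unique almost everywhere.

*Part* (ii). The positive definite matrices form an open subset of the symmetric matrices. We may therefore choose positive definite $H_1,\dots,H_N$ such that no nonzero polynomial of degree at most $d$ on the symmetric matrices vanishes at all of them. Let $e(x)\in\mathbf R^N$ be the residual from projecting $(1,\dots,1)'$ on the span of the vectors

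$$\big(\det(\nabla^2S_j(x)+H_i)\big)_{i=1}^N,\qquad j=1,\dots,m.$$

Then $e$ is bounded and measurable, and $\sum_ie_i(x)=\|e(x)\|^2$. Moreover, $e(x)\ne0$ exactly where the rank condition fails.

Let $\iota$ be uniform on $\{1,\dots,N\}$, let $A$ have the product logistic density $\varrho$ on $\mathbf R^d$, and let $\zeta$ be uniform on $(0,1)$, all independently. With $b(x)=\prod_kx_k(1-x_k)$, set

$$U(x)=A'x-\tfrac12x'H_\iota x,\qquad\eta(x)=b(x)\,e_\iota(x)\,\frac{\varrho(A-H_\iota x)}{\varrho(A)}.$$

Since $\log\varrho$ is Lipschitz, $\eta$ is bounded. For small $t$, let $Y_t(x)$ be the $\zeta$ quantile of the density $y\mapsto1+t\eta(x)(2y-1)$ on $[0,1]$. Then

$$E[Y_t(x)]=\frac12+\frac{t\,b(x)\|e(x)\|^2}{6N},$$

which depends on $t$ on a set of positive measure.

It remains to show that the distribution of the data does not depend on $t$. Let $\phi(x,y,p)$ be bounded and measurable. The function $\eta$ vanishes on the boundary of $\mathcal X$. By (3), $E[\phi(X,Y_t(X),P)1\{J=j\}]$ is therefore affine in $t$, with slope

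$$\int_{\mathcal X}E\big[\eta(x)\,\psi(x,\nabla U(x))\det(\nabla^2S_j(x)+H_\iota)\big]\,dx.$$

Here $\psi(x,v)$ is $f(p,j)\int_0^1\phi(x,y,p)(2y-1)dy$, evaluated at $p=v-\nabla S_j(x)$. Since $\nabla U(x)=A-H_\iota x$, the expectation inside the integral equals

$$\frac{b(x)}N\sum_{i=1}^Ne_i(x)\det(\nabla^2S_j(x)+H_i)\int\psi(x,v)\varrho(v)\,dv.$$

This is zero by the definition of $e(x)$.

*Part* (iii). Suppose $\sum_{j=1}^mc_j\det(A_j+H)=1$ for all symmetric $d\times d$ matrices $H$, where the $A_j$ are symmetric. We prove $m\ge d+1$ by induction on $d$. The case $d=0$ is immediate.

For $d\ge1$, merge equal terms so that the $A_j$ are distinct, and set $B_j=A_j-A_m$. There is a unit vector $u$ with $u'B_ju\ne0$ for all $j<m$. After a rotation, $u$ is the first coordinate vector. Take $H=-A_m+\operatorname{diag}(0,\tilde H)$, with $\tilde H$ symmetric of size $d-1$. The $m$th term vanishes. If $\tilde A_j$ is the Schur complement of $(B_j)_{11}$ in $B_j$, then the identity becomes

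$$\sum_{j<m}c_j(B_j)_{11}\det(\tilde A_j+\tilde H)=1\quad\text{for all symmetric }\tilde H.$$

The induction hypothesis gives $m-1\ge d$.

Finally, $\det(\kappa\nabla^2g(x)+H)$ is a polynomial of degree $d$ in $\kappa$ with leading coefficient $\det\nabla^2g(x)$. For distinct $\kappa_1,\dots,\kappa_{d+1}$, Lagrange's formula shows that (7) holds with

$$c_j(x)=\Big\{\det\nabla^2g(x)\prod_{i\ne j}(\kappa_j-\kappa_i)\Big\}^{-1}.$$

Any further shapes receive weight zero. *Q.E.D.*

PROOF OF THEOREM 3.2: Let $\mathcal O=\{(x,v):x\in\mathcal X^\circ,\ v\in\mathcal V(x)\}$. Since $\mathcal Z$ is open, each point of $\mathcal O$ has a bounded open neighborhood $O\subseteq\mathcal O$ and a bounded open interval $\mathcal K$ such that $(v-\kappa\nabla g(x),\kappa)\in\mathcal Z$ for all $(x,v)\in O$ and $\kappa\in\mathcal K$.

Let $\ell$ be the Legendre polynomial of degree $d$ on $\mathcal K$, scaled as in Section 2.3 and set to zero outside $\mathcal K$. Let $\phi(x,y,v)$ be bounded and measurable, and vanish unless $(x,v)\in O$. Every tariff with $\kappa\in\mathcal K$ at which $\phi(X,Y,V)$ could be nonzero belongs to $\mathcal Z$. Hence (3) gives

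$$E\Big[\frac{\ell(K)\phi(X,Y,V)}{f_Z(Z)\det\nabla^2g(X)}\Big]=\int_{\mathcal X}E\big[\phi(x,Y(x),\nabla U(x))\big]\,dx.$$

Countably many such sets $O$ cover $\mathcal O$, which proves the first claim. In particular, $\pi$ and $\underline\theta$ are identified, and $\theta_0$ satisfies (8).

Conversely, take any measurable $t:\mathcal X\to[0,1]$. Replace $Y(x)$ by $t(x)$ whenever $x\in\mathcal X^\circ$ and $\nabla U(x)\notin\mathcal V(x)$. These outcomes are never observed, so the distribution of the data is unchanged. The new average structural function is $\underline\theta+(1-\pi)t$, and every function satisfying (8) has this form. *Q.E.D.*

PROOF OF THEOREM 3.3: Define $\mathcal O$ as in the preceding proof. Each of its points has a bounded open neighborhood $O\subseteq\mathcal O$ and an open ball $\mathcal G$ of symmetric matrices such that $(v-\Gamma x,\Gamma)\in\mathcal Z$ for all $(x,v)\in O$ and $\Gamma\in\mathcal G$.

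As a polynomial in $\Gamma$, $\det(\Gamma+H)$ has homogeneous parts $\det\Gamma$ in degree $d$ and $\operatorname{tr}(\operatorname{adj}(\Gamma)H)$ in degree $d-1$. The adjugates of symmetric matrices span the symmetric matrices. Thus there are linear functionals on the polynomials of degree at most $d$ that map $\det(\cdot+H)$ to $1$ and to $H_{kl}$, for every symmetric $H$. Representing them in $L^2(\mathcal G)$ gives polynomials $\lambda_0$ and $\lambda_{kl}$ with

$$\int_{\mathcal G}\lambda_0(\Gamma)\det(\Gamma+H)\,d\Gamma=1,\qquad\int_{\mathcal G}\lambda_{kl}(\Gamma)\det(\Gamma+H)\,d\Gamma=H_{kl}.$$

For smooth $\psi$ with compact support in $O$, define

$$W_k\equiv\frac{1\{\Gamma\in\mathcal G\}}{f_Z(Z)}\Big\{\sum_l\lambda_{kl}(\Gamma)\,\partial_{v_l}\psi(X,V)-\lambda_0(\Gamma)\,\partial_{x_k}\psi(X,V)\Big\}.$$

Only a bounded set of tariffs contributes, so $E[|W_k|\mid U,Y(\cdot)]\le C$ and $W_kY$ is integrable. By (3) and integration by parts,

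$$E[W_kY\mid U,Y(\cdot)]=-\int_{\mathcal X}Y(x)\,\frac{\partial}{\partial x_k}\big\{\psi(x,\nabla U(x))\big\}\,dx=\int_{\mathcal X}\partial_kY(x)\,\psi(x,\nabla U(x))\,dx.$$

Taking expectations identifies the measure $dx\,E[\partial_kY(x)1\{\nabla U(x)\in dv\}]$ on $O$, and hence on $\mathcal O$. In the same way, the expectation of $1\{\Gamma\in\mathcal G\}\lambda_0(\Gamma)\psi(X,V)/f_Z(Z)$ identifies the measure $dx\,\Pr(\nabla U(x)\in dv)$ on $\mathcal O$. The density of the first measure with respect to the second is the $k$th coordinate of (9). *Q.E.D.*

PROOF OF THEOREM 4.1: *Upper bound in $\mathcal M_1$.* Let $\{\psi_j\}$ be the orthonormal tensor Legendre polynomials on $\mathcal X$ of degree at most $N$ in each variable. For the univariate polynomial of degree $k$, the absolute values of the monomial coefficients sum to

$$\sqrt{2k+1}\sum_{i=0}^k\binom ki\binom{k+i}i\le16^k.$$

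By Theorem 2.2, $\int\psi_j\theta_0=E[\tilde q_j(Z)Y]$ for known functions with $|\tilde q_j(Z)|\le C^{N+1}$. Estimate each of the $(N+1)^d$ coefficients by its sample mean. The total variance is at most $C_1^{N+1}/n$ for some $C_1>1$. The $L^2$ error of the Legendre projection of $\theta_0$ is at most $CN^{-s}\|\theta_0\|_s$ (Canuto and Quarteroni (1982)). Taking $N=\lfloor\log n/(2\log C_1)\rfloor$ gives risk $O((\log n)^{-2s})$.

*Lower bound in $\mathcal M_1$.* Let $N=\lceil\log n\rceil$ and $U(x)=Ax_1$, where $A$ is the sum of $N$ independent uniform variables on $[-M/N,M/N]$. Differentiating one uniform density gives a signed measure of total variation $N/M$. The distribution function $F_A$ therefore satisfies $|F_A^{(N)}|\le(N/M)^N$ almost everywhere.

Let $a=N^{-1}\min\{1/2,M/(e\bar\kappa)\}$. For a fixed nonzero smooth $\beta$ with support in $(0,1)$, define

$$h(x)=\sum_{i=0}^N(-1)^i\binom Ni\beta(x_1/a-i).$$

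The summands have disjoint supports in $0<x_1<1$. Hence $\|h\|_{L^2}\ge c\sqrt a$ and $\|h\|_s\le Ca^{-s}\|h\|_{L^2}$. By (13),

$$E[h(X)|Z]=-\int\beta'(y)\sum_{i=0}^N(-1)^i\binom NiF_A(P_1+Kay+Kai)\,dy.$$

The sum is an $N$th difference with step $Ka$, so its absolute value is at most $(\bar\kappa aN/M)^N\le e^{-N}$.

For small $c_1>0$, the function $\theta_1=c_1a^sh/\|h\|_{L^2}$ belongs to $\Theta$. It satisfies $\|\theta_1\|_{L^2}=c_1a^s$ and $|E[\theta_1(X)|Z]|\le Ce^{-N}$. As in Chen and Reiss (2011), for $\theta\in\{0,\theta_1\}$ let $Y=E[\theta(X)|Z]+\zeta$, where $\zeta$ is independent and normal with mean zero and variance $\sigma^2/2$. Both distributions belong to $\mathcal M_1$ for large $n$. The Kullback–Leibler divergence between the two samples is at most $Cne^{-2N}\to0$. By the two-point inequality (Tsybakov (2009, Theorem 2.2)), the minimax risk is at least $ca^{2s}\asymp(\log n)^{-2s}$.

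*Upper bound in $\mathcal M_2$.* Partition $\mathcal X$ into $N^d$ equal cubes. Let $\{\psi_j\}$ be an orthonormal basis of the piecewise polynomials of degree less than $s$. By scaling, $\sum_j\psi_j^2\le CN^d$. Define

$$\hat\theta=\sum_j\Big\{\frac1n\sum_{i=1}^nW_iY_i\psi_j(X_i)\Big\}\psi_j.$$

By (11), $E[\hat\theta]$ is the projection of $\theta_0$ on this basis. Its error is at most $CBN^{-s}$, by the Poincaré inequality of order $s$ on each cube. The total variance is at most $CN^dE[W^2Y^2]/n\le CN^d/n$. Take $N\asymp n^{1/(2s+d)}$.

*Lower bound in $\mathcal M_2$.* Let $U=0$ and $Y(x)=\theta(x)+\zeta$, with $\zeta$ as above. On $\mathcal X^\circ$, the regressor has the bounded density $\int\kappa^df_Z(-\kappa x,\kappa)\,d\kappa$. Inside each of the $N^d$ cubes, place a rescaled copy of a fixed smooth bump, with height $c_2N^{-s}$. For small $c_2>0$, the sum of any subset of the bumps lies in $\Theta$ and gives $E[Y^2]\le\sigma^2$. Adding one bump changes $\theta$ by at least $cN^{-2s-d}$ in squared norm, and the Kullback–Leibler divergence between the resulting samples is at most $CnN^{-2s-d}$. With $N\asymp n^{1/(2s+d)}$, Assouad's lemma (Tsybakov (2009, Theorem 2.12)) bounds the minimax risk below by $cN^{-2s}$. *Q.E.D.*

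## REFERENCES

ABADIE, A. (2003): "Semiparametric Instrumental Variable Estimation of Treatment Response Models," *Journal of Econometrics*, 113, 231–263.

ANDREWS, D. W. K. (2017): "Examples of $L^2$-Complete and Boundedly-Complete Distributions," *Journal of Econometrics*, 199, 213–220.

BLOMQUIST, S., W. K. NEWEY, A. KUMAR, AND C.-Y. LIANG (2021): "On Bunching and Identification of the Taxable Income Elasticity," *Journal of Political Economy*, 129, 2320–2343.

CANAY, I. A., A. SANTOS, AND A. M. SHAIKH (2013): "On the Testability of Identification in Some Nonparametric Models With Endogeneity," *Econometrica*, 81, 2535–2559.

CANUTO, C., AND A. QUARTERONI (1982): "Approximation Results for Orthogonal Polynomials in Sobolev Spaces," *Mathematics of Computation*, 38, 67–86.

CHEN, X., AND M. REISS (2011): "On Rate Optimality for Ill-Posed Inverse Problems in Econometrics," *Econometric Theory*, 27, 497–521.

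CHETVERIKOV, D., AND D. WILHELM (2017): "Nonparametric Instrumental Variable Estimation Under Monotonicity," *Econometrica*, 85, 1303–1320.

COLESANTI, A., AND D. HUG (2000): "Hessian Measures of Semi-Convex Functions and Applications to Support Measures of Convex Bodies," *Manuscripta Mathematica*, 101, 209–238.

D'HAULTFOEUILLE, X. (2011): "On the Completeness Condition in Nonparametric Instrumental Problems," *Econometric Theory*, 27, 460–471.

D'HAULTFOEUILLE, X., AND P. FÉVRIER (2015): "Identification of Nonseparable Triangular Models With Discrete Instruments," *Econometrica*, 83, 1199–1210.

FREYBERGER, J. (2017): "On Completeness and Consistency in Nonparametric Instrumental Variable Models," *Econometrica*, 85, 1629–1644.

GOFF, L. (2024): "When Does IV Identification Not Restrict Outcomes?" arXiv:2406.02835.

HECKMAN, J. J., S. URZUA, AND E. VYTLACIL (2006): "Understanding Instrumental Variables in Models With Essential Heterogeneity," *Review of Economics and Statistics*, 88, 389–432.

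HECKMAN, J. J., AND E. VYTLACIL (2005): "Structural Equations, Treatment Effects, and Econometric Policy Evaluation," *Econometrica*, 73, 669–738.

HODERLEIN, S., H. HOLZMANN, M. KASY, AND A. MEISTER (2017): "Corrigendum: Instrumental Variables With Unrestricted Heterogeneity and Continuous Treatment," *Review of Economic Studies*, 84, 964–968.

HODERLEIN, S., H. HOLZMANN, AND A. MEISTER (2017): "The Triangular Model With Random Coefficients," *Journal of Econometrics*, 201, 144–169.

HU, Y., AND J.-L. SHIU (2018): "Nonparametric Identification Using Instrumental Variables: Sufficient Conditions for Completeness," *Econometric Theory*, 34, 659–693.

IMBENS, G. W., AND W. K. NEWEY (2009): "Identification and Estimation of Triangular Simultaneous Equations Models Without Additivity," *Econometrica*, 77, 1481–1512.

KASY, M. (2014): "Instrumental Variables With Unrestricted Heterogeneity and Continuous Treatment," *Review of Economic Studies*, 81, 1614–1636.

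LEE, S., AND B. SALANIÉ (2018): "Identifying Effects of Multivalued Treatments," *Econometrica*, 86, 1939–1963.

MANSKI, C. F. (1990): "Nonparametric Bounds on Treatment Effects," *American Economic Review Papers and Proceedings*, 80, 319–323.

NATTERER, F. (1986): *The Mathematics of Computerized Tomography*. Stuttgart: Teubner.

NAVJEEVAN, M., R. PINTO, AND A. SANTOS (2023): "Identification and Estimation in a Class of Potential Outcomes Models," Working Paper.

NEWEY, W. K., AND J. L. POWELL (2003): "Instrumental Variable Estimation of Nonparametric Models," *Econometrica*, 71, 1565–1578.

SANTOS, A. (2011): "Instrumental Variable Methods for Recovering Continuous Linear Functionals," *Journal of Econometrics*, 161, 129–146.

SANTOS, A. (2012): "Inference in Nonparametric Instrumental Variables With Partial Identification," *Econometrica*, 80, 213–275.

SEVERINI, T. A., AND G. TRIPATHI (2012): "Efficiency Bounds for Estimating Linear Functionals of Nonparametric Regression Models With Endogenous Regressors," *Journal of Econometrics*, 170, 491–498.

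SMUCLER, E., J. M. ROBINS, AND A. ROTNITZKY (2025): "On the Asymptotic Validity of Confidence Sets for Linear Functionals of Solutions to Integral Equations," arXiv:2502.16673.

TORGOVITSKY, A. (2015): "Identification of Nonseparable Models Using Instruments With Small Support," *Econometrica*, 83, 1185–1197.

TSYBAKOV, A. B. (2009): *Introduction to Nonparametric Estimation*. New York: Springer.
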